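# The Slowly Vanishing *Cheshire*: An Integral Test for Bounded Regret without a Stabilizing Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Sun (2019) proved that a controller which knows only the input matrix of a linear system can have bounded regret, provided that there is no noise and two strong conditions on the dynamics hold. This paper determines for which noise that conclusion survives. Let $J(r)$ be the inverse Fisher information of the noise after Gaussian smoothing at scale $r$, and let $\Lambda(T)=\int_{1/T}^1\|J(r)\|\,dr/r$. The algorithm *Cheshire* is given no stabilizing gain, norm bound, horizon or noise law, and has expected regret $O(1+\Lambda(T))$ on every stabilizable system. Under a weak smoothness condition on the noise density, no policy does better in order, even if it knows the noise law. Hence bounded regret is attainable either for all stabilizable systems or for almost none, according to whether $\Lambda(\infty)$ is finite. The optimal regret is bounded for uniform noise and of order $\log\log T$ for triangular noise. When it is logarithmic, *Cheshire* attains the optimal leading constant.

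## 1 Introduction

*"All right," said the Cat; and this time it vanished quite slowly. – Lewis Carroll*

The algorithm *Alice* of Zhao and Sun (2019) controls a linear system with known input matrix $B$ and unknown transition matrix $A$, starting without a stable policy. Their main result, Theorem 2, bounds its regret by a constant. The theorem assumes that there is no noise, that feedback can make $\|A+BK\|$ arbitrarily small, and that $\|A\|$ is below a threshold set by the loss. For noisy systems they give only a sufficient condition.

Later work on noisy systems with known $B$ arrived at regret of order $\log T$. We show that this is one end of a scale of optimal rates, with the constant regret of *Alice* at the other end. One integral locates a noise law on the scale, and one algorithm attains all the rates.

**Related Work:** Given $B$ and a stabilizing gain, Cassel et al. (2020) obtain regret $O(\log^2T)$, and Jedra and Proutiere (2022) obtain $O(\log T)$ for sub-Gaussian noise. Vignola et al. (2026) prove $O(\log^2T)$ under an identifiability condition. Liu (2026a) proves matching bounds of order $\log T$ near a known nominal model. There the upper bound needs only finite variance, and the lower bound assumes finite Fisher information. Liu (2026b) finds minimax orders without a supplied stabilizer, for known compact families of partially observed Gaussian systems. These results do not identify the leading constant or gain from the shape of the noise. Sharp logarithmic laws are classical for minimum-variance regulators (Lai, 1986; Guo, 1995).

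For identification, set-membership estimators beat least squares under certain bounded noise laws (Li et al., 2024; Zeng et al., 2025). Estimating a score and then taking one Newton step goes back to Stone (1975), Bickel (1982) and Kreiss (1987). Smoothed Fisher information and the smoothed form of that estimator come from the work of Gupta et al. (2022, 2023) on location estimation. One of our lower bounds uses the van Trees method (Gill and Levit, 1995), which Ziemann and Sandberg (2022) applied to control. The other follows the spirit of Le Cam's (1953) theorem on superefficiency.

**Major Contributions:**

1) Both structural conditions of Zhao and Sun are replaced by stabilizability, and persistent noise of unknown law is allowed. The regret of *Cheshire* is computed up to an additive constant (Theorems 2 and 3).

2) Lower bounds of the same order are proved for all policies, both on average over a prior and at almost every system (Theorems 4 and 5).

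3) The resulting integral test decides when bounded regret is possible (Corollary 4.6). As far as we know, the test and the rates $O(1)$ and $\log\log T$ under persistent noise are new for this problem.

4) The optimal coefficient of $\log T$ is identified and attained. For Gaussian noise, *Cheshire* is within an additive constant of the Bayes-optimal policy for every smooth prior.

## 2 Preliminaries

The system and the loss are
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad c_t=|x_t|_Q^2+|u_{t-1}|_R^2,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $B\ne0$, $Q,R\succ0$ and $|x|_Q^2=x^\top Qx$. Zhao and Sun take $Q$ and $R$ to be multiples of the identity. A policy chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and an independent random seed.

**Assumption 1:** The matrices $B,Q,R$ are known. The matrix $A$ belongs to the open set $\mathcal S$ of matrices for which $(A,B)$ is stabilizable.

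**Assumption 2:** The $w_t$ are i.i.d., have mean zero and are independent of $x_0$. The laws of $w_t$ and $x_0$ do not depend on $A$ and have finite moments of all orders. The noise covariance $W$ is either positive definite or zero.

**Assumption 3** (for lower bounds only): The noise has a density $f$ with $\int|f(z+h)-f(z)|\,dz\le C|h|^\alpha$ for some $\alpha\in(0,1]$ and all $h$.

Every density of bounded variation satisfies Assumption 3, so jumps are allowed.

Let $P=P(A)$ be the stabilizing solution of the Riccati equation, and put
$$M=R+B^\top PB,\quad K=K(A)=-M^{-1}B^\top PA,\quad F=A+BK,\quad \Sigma=\sum_{j\ge0}F^jW(F^j)^\top .$$
These are real analytic on $\mathcal S$ (Delchamps, 1984). We write $K'[\Delta]$ for the derivative of $K$ at $A$ in direction $\Delta$. Let $x_t^*$ and $c_t^*$ be the state and loss under $u=Kx$, with the same $x_0$ and noise. The regret is
$$\mathrm{Reg}_T(A)=\mathbb E\sum_{t=1}^T(c_t-c_t^*).$$

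**The noise profile.** Let $Z\sim\mathcal N(0,I)$ be independent of $w=w_1$, and let $0<r\le1$. Write $\varphi_r$ for the density of $rZ$ and $f_r$ for that of $w+rZ$. Define
$$\psi_r=-\nabla\log f_r,\qquad \mathcal I(r)=\int\psi_r\psi_r^\top f_r,\qquad J(r)=\mathcal I(r)^{-1}.$$
Differentiating the convolution gives
$$\psi_r(w+rZ)=r^{-1}\,\mathbb E[Z\mid w+rZ].\tag{1}$$
The Cramér–Rao inequality gives $J(r)\preceq W+r^2I$. Adding independent noise cannot increase Fisher information, so $J$ is nondecreasing and $J(0):=\lim_{r\downarrow0}J(r)$ exists.

**The cost of estimation error.** Suppose $W\succ0$. Let $\Phi_A$ be the trilinear form on symmetric matrices determined by
$$\Phi_A(vv^\top,aa^\top,xx^\top)=\big|K'[va^\top\Sigma^{-1}]\,x\big|_M^2 .$$
It is nonnegative and monotone on positive semidefinite arguments. Define $G_A\succeq0$ by $\operatorname{tr}(G_AJ)=\Phi_A(J,\Sigma,\Sigma)$ for all symmetric $J$.

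Suppose that the $\zeta_s$ are martingale differences with conditional covariance $J$, that the $a_s$ are predictable, and that $\xi$ is independent of them all, with finite second moments. Orthogonality of the increments gives
$$\mathbb E\Big|K'\Big[\sum_s\zeta_sa_s^\top\Sigma^{-1}\Big]\xi\Big|_M^2=\Phi_A\Big(J,\ \sum_s\mathbb E\,a_sa_s^\top,\ \mathbb E\,\xi\xi^\top\Big).\tag{2}$$

Finally, put
$$\Lambda(T)=\int_{1/T}^1\|J(r)\|\frac{dr}r,\qquad \Lambda_A(T)=\int_{1/T}^1\operatorname{tr}(G_AJ(r))\frac{dr}r .$$
Both are $O(\log T)$. For fixed $a>0$, monotonicity and the substitution $r=t^{-a}$ give
$$\sum_{t=1}^T t^{-1}\operatorname{tr}\big(G_AJ(t^{-a})\big)=a^{-1}\Lambda_A(T^a)+O(1).\tag{3}$$
The same holds with $\|J\|$ and $\Lambda$.

## 3 *Cheshire*

Since $B$ is known, the controller observes $y_s=x_s-Bu_{s-1}=Ax_{s-1}+w_s$. Define the least-squares quantities
$$V_t=\sum_{s=1}^tx_{s-1}x_{s-1}^\top,\qquad \tilde A_t=\Big(\sum_{s=1}^ty_sx_{s-1}^\top\Big)V_t^\dagger,\qquad \mathrm{RSS}_t=\sum_{s=1}^t|y_s-\tilde A_tx_{s-1}|^2 .$$

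**The gain.** At time $t>n$, set
$$\gamma=\frac1{100(n+33)},\qquad r=t^{-\gamma},\qquad \lambda=r^{32},\qquad p=\lfloor t^{3/4}\rfloor .$$
The first $p$ observations give a score estimate:
$$\hat f(z)=\frac1p\sum_{s=1}^p\varphi_r(z-y_s+\tilde A_px_{s-1}),\qquad \hat\psi=-\nabla\log(\hat f+\lambda).$$
For $p<s\le t$, draw fresh standard Gaussian vectors $Z_s$ and put $\hat z_s=y_s-\tilde A_px_{s-1}+rZ_s$. Take one Newton step:
$$\hat H=\frac1{t-p}\sum_{s=p+1}^t\nabla\hat\psi(\hat z_s),\qquad \hat A_t=\tilde A_p+\hat H^\dagger\Big(\sum_{s=p+1}^t\hat\psi(\hat z_s)x_{s-1}^\top\Big)(V_t-V_p)^\dagger .$$
Set $A_t=\hat A_t$ if
$$\|\hat A_t-\tilde A_t\|\le t^{-1/2}r^{-1}\min(1,\mathrm{RSS}_t),\tag{4}$$
and $A_t=\tilde A_t$ otherwise. Set $K_t=K(A_t)$ if $A_t\in\mathcal S$ and $\|K(A_t)\|\le t$, and $K_t=0$ otherwise.

**The rescue.** Enumerate $\mathbb Q^{m\times n}\times\{1,2,\dots\}$ as $(L_j,\ell_j)_{j\ge1}$, with $(L_1,\ell_1)=(0,1)$. Put $\omega_j=\sum_{i\le j}\ell_i(1+\|L_i\|)$. *Trial $j$* applies $u=L_jx$ for $\ell_j$ steps. It *succeeds* if the state norm is at least halved, and *fails* otherwise.

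A *sweep* begun at time $\sigma$ starts with trial 1 and repeats each trial for as long as it succeeds. When trial $j$ fails, the sweep moves to trial $j+1$ if $\omega_{j+1}\le\log\sigma$. Otherwise the sweep is *exhausted* and a new one begins.

**Remark 1.** Searching through a dense list of gains is an idea of Mårtensson (1985); see also Fu and Barmish (1986). The clipping of the gain and the two switching thresholds below resemble those of Jedra and Proutiere (2022), who fall back on a supplied stabilizer. The vectors $Z_s$ enter only the computation and are not injected into the system.

---

***Cheshire*** $(B,Q,R)$

For $t=0,\dots,n$, play independent $u_t\sim\mathcal N(0,I)$. Then enter normal mode.

For $t=n+1,n+2,\dots$:

1. Observe $x_t$ and compute $K_t$.
2. If in rescue mode and $|x_t|\le t$, abandon the sweep and enter normal mode.
3. If in normal mode and $|x_t|>t^2$, enter rescue mode and begin a sweep.
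4. In normal mode, play $u_t=K_tx_t$. In rescue mode, play the next action of the current trial.

---

### 3.1 *Cheshire*, *Alice* and Follow-the-Leader

*Alice* follows the leader for a one-step control loss, and the resulting gain is in general not $K$. This is harmless when the state decays to zero. Under persistent noise, a fixed gain error has a fixed cost at every step. *Cheshire* instead approximates the leader for an estimated log-likelihood and passes the result through the Riccati equation.

The smoothing radius $t^{-\gamma}$ vanishes very slowly, which makes the unknown score easy to learn. At a given time this may discard much information. By (3), however, the exponent affects the cumulative bound only through a constant factor. For the same reason the lower bounds can use a very small radius, at which smoothing is statistically undetectable, and still match the upper bound.

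## 4 Analysis of *Cheshire*

Assumptions 1 and 2 hold throughout. Estimates are uniform over $A$ in a fixed compact set $\mathcal U\subset\mathcal S$, which the algorithm does not know. Constants may depend on $\mathcal U,B,Q,R$ and the laws of $w$ and $x_0$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(t^{-q})$ for every $q$. Following Erdős et al. (2013), we write $X_t=O_\prec(a_t)$, or $X_t\prec a_t$ for a positive scalar $a_t$, if $|X_t|\le t^\varepsilon a_t$ w.o.p. for every $\varepsilon>0$. Call $X_t$ *tame* if each $\|X_t\|_q$ is bounded by a polynomial in $t$. We use two rules, in which $a_t$ is of the order of a power of $t$.

**(R1)** If $X_t$ is tame and $X_t\prec a_t$, then $\|X_t\|_q=O(t^\varepsilon a_t)$ for all $q,\varepsilon$. This follows from Cauchy–Schwarz on the exceptional event.

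**(R2)** Let $X_1,\dots,X_t$ be uniformly tame martingale differences, and let $v=\sum_s\mathbb E[|X_s|^2\mid\text{past}]$. If $\max_s|X_s|\prec a_t$ and $v\prec a_t^2$, then $\sum_sX_s\prec a_t$. This follows from (R1), Markov's inequality and Burkholder's inequality $\|\sum X_s\|_q\le C_q(\|\sqrt v\|_q+\|\max|X_s|\|_q)$ (Hall and Heyde, 1980, Theorem 2.11).

### 4.1 The Regret Identity and the Success of the Rescue

Choose $\rho\in(0,1)$ with $Q\succeq(1-\rho^2)P$ on $\mathcal U$. Since $F^\top PF\preceq P-Q$, we have $|Fx|_P\le\rho|x|_P$. For any policy, put
$$d_t=u_t-Kx_t,\qquad g_t(A)=\mathbb E|d_t|_M^2,\qquad D_T(A)=\sum_{t<T}g_t(A).$$
Then
$$x_t-x_t^*=\sum_{s<t}F^{t-1-s}Bd_s,\qquad \sum_{s\le t}\mathbb E|x_s-x_s^*|^2\le CD_t.\tag{5}$$

**Lemma 4.1.** *For every policy with finite expected loss up to time $T$,*
$$\mathrm{Reg}_T=D_T-\mathbb E|x_T|_{P-Q}^2+\mathbb E|x_T^*|_{P-Q}^2,\tag{6}$$
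$$\mathrm{Reg}_T\ge(1-C\rho^T)D_{\lfloor T/2\rfloor}-C.\tag{7}$$

*Proof:* Completing the square in the Riccati equation and telescoping gives
$$\mathbb E\sum_{t=1}^Tc_t=\mathbb E|x_0|_{P-Q}^2+T\operatorname{tr}(PW)+D_T-\mathbb E|x_T|^2_{P-Q}.\tag{8}$$
This implies (6).

Let $P_0=Q$ and $|x|_{P_{j+1}}^2=\min_u\{|x|_Q^2+|u|_R^2+|Ax+Bu|_{P_j}^2\}$. If $P_j\succeq(1-\delta)P$ with $\delta\in[0,1]$, then $P_{j+1}\succeq(1-\delta)P+\delta Q\succeq(1-\delta\rho^2)P$. Hence $P-P_j\preceq\rho^{2j+2}P$.

Let $T'=\lfloor T/2\rfloor$. Dynamic programming gives
$$\mathbb E\sum_{t=T'+1}^Tc_t\ge\mathbb E|x_{T'}|^2_{P_{T-T'}-Q}+\sum_{j<T-T'}\operatorname{tr}(P_jW).$$
Add (8) at time $T'$ and subtract the loss of the comparator. This gives $\mathrm{Reg}_T\ge D_{T'}-C\rho^T\mathbb E|x_{T'}|^2-C$, and (5) yields (7). ∎

**Theorem 1.** *Under Cheshire the following hold.*

*(i) The sequences $x_t$ and $u_t$ are tame.*

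*(ii) There is $\delta>0$ with this property: if $|(K_t-K)x_t|\le\delta|x_t|$ w.o.p., then step $t$ is in normal mode w.o.p., and $x_t\prec1$.*

*Proof:* (i) Call $s$ an *outlier* if $|w_s|>\sqrt s$. Put $\nu_s=s|w_s|$ for outliers and $\nu_s=1$ otherwise. Then $\mathbb E\nu_s^q\le1+C_qs^{-2}$. By independence, $\Xi=\prod_{s\ge1}\nu_s$ has finite moments of all orders.

At a rescue step $s$ we have $|x_s|>s$, so in trial $j$
$$|x_{s+1}|\le e^{C(1+\|L_j\|)}\nu_{s+1}|x_s|.$$
In a sweep begun at time $\sigma$, the failed trials and any unfinished trial have distinct indices $j$, all with $\omega_j\le1+\log\sigma$. Together they multiply the state norm by at most $\sigma^C$ times the factors $\nu$ of their steps.

By compactness there is $j_*$ such that each $A\in\mathcal U$ has some $j\le j_*$ with $\|(A+BL_j)^{\ell_j}\|<1/4$. Suppose this trial starts at time $\tau$ and is completed without meeting an outlier. It then ends with norm at most $|x_\tau|/4+C\sqrt\tau$, which is a success for large $\tau$.

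Hence there is a constant $t_*$ such that every exhausted sweep begun at $\sigma\ge t_*$ contains an outlier $s>\sigma$. For this outlier, $\sigma^C\le\nu_s^C$. Different sweeps contain different outliers, and at most $t_*$ sweeps begin before $t_*$.

A rescue begins either at $\tau=n+1$ or just after a normal step. In the second case $|x_\tau|\le C\tau^3\Xi$. Therefore, at a rescue step $t$,
$$1\le|x_t|\le Ct^C\,\Xi^C(1+|x_{n+1}|)\,2^{-N},\tag{9}$$
where $N$ counts the successes so far in the current rescue. At a normal step, $|x_t|\le t^2$. In both modes $|u_t|\le t|x_t|$. This proves (i).

(ii) The following hold together w.o.p.:

- $\Xi\le t$ and $|x_{n+1}|\le t$;
- there is no outlier in $[t/4,t]$;
- $|(K_s-K)x_s|\le\delta|x_s|$ for all $s\in[t/4,t]$.

Work on this event, with $t$ large. Suppose that one rescue covered $[t/2,3t/4]$. By (9) it would have $O(\log t)$ successes up to time $3t/4$, so each sweep would last $O(\log^2t)$ steps. Some sweep would then begin and be exhausted inside the interval, which requires an outlier. So the interval contains a normal step.

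For small $\delta$, each normal step in $[t/4,t]$ satisfies
$$|x_{s+1}|_P\le\rho'|x_s|_P+|w_{s+1}|_P,\qquad \rho'=(1+\rho)/2.\tag{10}$$
There is a normal step $s_0\in[t/4,3t/4]$ with $|x_{s_0}|\le t$. Indeed, if $[t/4,t/2]$ contains a rescue step, take the time at which that rescue ends. Otherwise take $s_0=\lfloor t/2\rfloor$ and use (10).

From $s_0$ to $t$, induction with (10) keeps the state norm below $Ct<(t/4)^2$, so no rescue begins. Finally, $|x_t|\le C(\rho')^{t/4}t+C\max_{s\le t}|w_s|\prec1$. ∎

### 4.2 Special Case: The Noise Is Absent

We first recover the conclusion of Zhao and Sun under stabilizability alone. This case is elementary once Theorem 1 is available.

**Theorem 2.** *If $W=0$, then Cheshire satisfies $\sup_T\sup_{A\in\mathcal U}\mathrm{Reg}_T(A)<\infty$.*

*Proof:* Let $\mathcal X_s=\operatorname{span}(x_0,\dots,x_s)$. By counting dimensions, $x_{s+1}\in\mathcal X_s$ for some $s\le n$. Since $u_s$ is Gaussian and independent of the past, almost surely this happens only if $\operatorname{range}B\subseteq\mathcal X_s$. Then $Ax_i=x_{i+1}-Bu_i\in\mathcal X_s$ for all $i\le s$. So $\mathcal X=\mathcal X_s$ is $A$-invariant and contains every state.

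Let $\Pi$ be the orthogonal projection onto $\mathcal X$. For $t>n$ we have $\tilde A_t=A\Pi$ and $\mathrm{RSS}_t=0$, so $A_t=A\Pi$ by (4). Since $(A\Pi+BK\Pi)^j=F^j\Pi$ for $j\ge1$, this matrix belongs to $\mathcal S$.

The system $(A\Pi,B)$ enters $\mathcal X$ in one step and agrees with $(A,B)$ there. Its optimal action therefore minimizes $|u|_R^2+|A\Pi x+Bu|_P^2$, which gives $K(A\Pi)=K\Pi$. Thus $K_tx_t=Kx_t$ for $t>\max(n,\|K\|)$.

By Theorem 1, $d_t$ is tame and vanishes w.o.p. Hence $\sum_tg_t\le C$, and (6) completes the proof. ∎

### 4.3 General Case: Noise of Unknown Law

From now on $W\succ0$. In this subsection $r,\lambda,p$ have their values at time $t$, and $J=J(r)$.

**Lemma 4.2.** *We have $(\tilde A_t-A)V_t^{1/2}\prec1$ and $\tilde A_t-A\prec t^{-1/2}$. Also $\mathrm{RSS}_t\ge1$ w.o.p.*

*Proof:* Let the vectors $a_s$ be predictable, and put $U=I+\sum_{s\le t}a_sa_s^\top$. Let $\eta_s$ be scalar martingale differences bounded by $b$. Theorem 1 of Abbasi-Yadkori et al. (2011) gives $|\sum\eta_sa_s|_{U^{-1}}^2\le b^2\log(\det U/\delta^2)$ with probability at least $1-\delta$.

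Apply this, with $\delta=e^{-t^\varepsilon}$, to the coordinates of $w_s\mathbf 1\{|w_s|\le t^\varepsilon\}$ minus their means. These centered vectors are w.o.p. all within $1/t$ of the $w_s$, and such a change alters the expression below by at most 1. So for tame $a_s$,
$$\Big(\sum_{s\le t}w_sa_s^\top\Big)U^{-1/2}\prec1.\tag{11}$$

As in Jedra and Proutiere (2022), first take $a_s=x_s-w_s$. For a unit vector $v$, write $b^2=v^\top Uv$. Then w.o.p., simultaneously for all $v$,
$$v^\top V_{t+1}v\ge b^2-1-2t^\varepsilon b+\sum_{s\le t}(v^\top w_s)^2\ge\sum_{s\le t}(v^\top w_s)^2-1-t^{2\varepsilon}.$$
By (R2), $\sum w_sw_s^\top=tW+O_\prec(t^{1/2})$. So $V_t\succeq ctI$ w.o.p.

Now (11) with $a_s=x_{s-1}$ gives the first two claims. The third follows from $\mathrm{RSS}_t=\sum|w_s|^2-\|(\tilde A_t-A)V_t^{1/2}\|_F^2$. ∎

**Lemma 4.3.** *We have $u_t=K(A_t)x_t$ w.o.p., and*
$$x_t\prec1,\quad x_t-x_t^*\prec\frac{t^{-1/2}}r,\quad \sum_{s=p+1}^tx_{s-1}\prec\frac{t^{1/2}}r,\quad V_t-V_p=t\Sigma+O_\prec(t^{3/4}).$$

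*Proof:* Lemma 4.2 and (4) give $A_t-A\prec t^{-1/2+\gamma}$. So $K_t=K(A_t)$ w.o.p., and Theorem 1(ii) applies. It gives the claims on $u_t$ and $x_t$, and hence $d_t\prec t^{-1/2+\gamma}$. The bound on $x_t-x_t^*$ follows from (R1), (5) and Minkowski's inequality.

Replacing $x$ by $x^*$ changes the last two expressions by $O_\prec(t^{1/2+\gamma})$. Both
$$x_s^*-Fx_{s-1}^*\qquad\text{and}\qquad(x_s^*x_s^{*\top}-\Sigma)-F(x_{s-1}^*x_{s-1}^{*\top}-\Sigma)F^\top$$
are martingale differences with bounded moments of all orders. Sum them, apply (R2), and invert $I-F$ and $X\mapsto X-FXF^\top$. This shows that the sums of $x_{s-1}^*$ and of $x_{s-1}^*x_{s-1}^{*\top}-\Sigma$ over $p<s\le t$ are $O_\prec(t^{1/2})$. Since $p\le t^{3/4}$, the claims follow. ∎

**Lemma 4.4.** *Put $\kappa=r^{-3n-99}=t^{3/100}$. The function $\hat\psi$ and its first two derivatives are bounded by $C\kappa$, and $\|\hat\psi-\psi_r\|_{L^2(f_r)}\prec r^3$.*

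*Proof:* The $j$th derivatives of $\varphi_r$, $\hat f$ and $f_r$ are bounded by $C_jr^{-n-j}$. So the first three derivatives of $\log(\hat f+\lambda)$ are bounded by $C(r^{-n-1}/\lambda)^3=C\kappa$.

Let $\psi^\circ=-\nabla\log(f_r+\lambda)$, so that $\psi_r-\psi^\circ=\psi_r\lambda/(f_r+\lambda)$. By (1), $\int|\psi_r|^4f_r\le Cr^{-4}$. Cauchy–Schwarz with the weight $(1+|z|)^{n+1}$ gives $\int\sqrt{f_r}\le C$. Hence
$$\|\psi_r-\psi^\circ\|^2_{L^2(f_r)}\le Cr^{-2}\Big(\int\frac{\lambda f_r}{f_r+\lambda}\Big)^{1/2}\le Cr^{-2}\Big(\int\sqrt{\lambda f_r}\Big)^{1/2}\le Cr^6.$$

Next, pointwise,
$$|\hat\psi-\psi^\circ|\le\lambda^{-1}|\nabla\hat f-\nabla f_r|+Cr^{-n-1}\lambda^{-2}|\hat f-f_r|.$$
By Lemma 4.2, $p^{-1}\sum_{s\le p}|(\tilde A_p-A)x_{s-1}|\prec p^{-1/2}$. So for $j=0,1$, replacing the residuals in $\hat f$ by the true $w_s$ changes $\nabla^j\hat f$ by $O_\prec(r^{-n-j-1}p^{-1/2})$, uniformly in $z$.

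After this replacement, $\nabla^j(\hat f-f_r)(z)$ is an average of $p$ independent centered terms bounded by $Cr^{-n-j}$. Its $L^q$ norm is at most $C_qr^{-n-j}p^{-1/2}$. For $q\ge2$, Jensen and Fubini give the same moment bound for its $L^2(f_r)$ norm. Altogether, $\|\hat\psi-\psi^\circ\|_{L^2(f_r)}\prec\kappa p^{-1/2}=O(r^3)$. ∎

**Theorem 3.** *If $W\succ0$, then Cheshire satisfies, uniformly in $T\ge1$ and $A\in\mathcal U$,*
$$\mathrm{Reg}_T(A)=\gamma^{-1}\Lambda_A(T^\gamma)+O(1).$$
*In particular, $\mathrm{Reg}_T(A)\le C(1+\Lambda(T))$.*

*Proof:* Fix a large $t$. Sums run over $p<s\le t$. Write
$$\Gamma=A-\tilde A_p\prec t^{-3/8},\qquad V=V_t-V_p,\qquad z_s=w_s+rZ_s,$$
so that $\hat z_s=z_s+\Gamma x_{s-1}$.

We use the filtration that starts with $x_0$ and all randomization used before time $t$, and reveals $w_s$, together with $Z_s$ if $s>p$, at stage $s$. Then $\Gamma$ and $\hat\psi$ are known at stage $p$. Each $z_s$ has density $f_r$ and is independent of the earlier stages. By Lemma 4.3, $\max_{p<s\le t}|x_{s-1}|\prec1$.

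*Step 1: the Jacobian.* Integration by parts gives
$$H:=\int\nabla\hat\psi\,f_r=\int\hat\psi\,\psi_r^\top f_r.$$
So $H-\mathcal I(r)\prec r^2$, by Lemma 4.4 and (1). The derivative bounds and (R2) give
$$\hat H-H\prec\kappa t^{-3/8}+\kappa t^{-1/2}=O(t^{-1/3}).$$
Since $\|J\|\le C$, the matrix $\hat H$ is invertible w.o.p., and $\hat H^{-1}-J\prec r^2$.

*Step 2: the score sum.* Let $S=\sum\psi_r(z_s)x_{s-1}^\top$ and $b=\int\hat\psi f_r$. Since $\int\psi_rf_r=0$, we have $b\prec r^3$. By Taylor's formula,
$$\sum\hat\psi(\hat z_s)x_{s-1}^\top-S-H\Gamma V$$
is the sum of four terms.

- The martingale $\sum(\hat\psi(z_s)-\psi_r(z_s)-b)x_{s-1}^\top$ has increments $\prec\kappa$ and total conditional variance $\prec r^6t$. By (R2) it is $\prec r^3t^{1/2}$.
- The term $b\sum x_{s-1}^\top$ is $\prec r^2t^{1/2}$, by Lemma 4.3.
- The term $\sum(\nabla\hat\psi(z_s)-H)\Gamma x_{s-1}x_{s-1}^\top$ is $\prec\kappa t^{1/8}$. To see this, factor out the entries of $\Gamma$ and use (R2).
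- The Taylor remainder is $\prec\kappa\,t\cdot t^{-3/4}=\kappa t^{1/4}$.

All four are $\prec r^2t^{1/2}$.

*Step 3: the estimate.* By (R2), $S\prec t^{1/2}/r$. The vectors $J\psi_r(z_s)$ are $\prec1/r$ and have the bounded covariance $J$, so (R2) also gives $JS\prec t^{1/2}$. Lemma 4.3 gives $V^{-1}=t^{-1}\Sigma^{-1}+O_\prec(t^{-5/4})$. Therefore
$$\begin{aligned}\hat A_t-A&=\hat H^{-1}(H-\hat H)\Gamma+\hat H^{-1}\big(S+O_\prec(r^2t^{1/2})\big)V^{-1}\\&=t^{-1}JS\Sigma^{-1}+O_\prec(rt^{-1/2}).\end{aligned}$$
In particular $\hat A_t-A\prec t^{-1/2}$. By Lemma 4.2, the test (4) is passed w.o.p.

*Step 4: the loss at time $t$.* Put
$$h=\lceil\sqrt t\rceil,\qquad \xi=\sum_{j=0}^{h-1}F^jw_{t-j}.\tag{12}$$
Let $S'$ be $S$ without its last $h$ terms. Then $S-S'\prec t^{1/4}/r$ and $x_t-\xi\prec t^{-1/2}/r$. Expanding $K$ at $A$ gives
$$d_t=t^{-1}K'[JS'\Sigma^{-1}]\,\xi+O_\prec(rt^{-1/2}).$$
Both $d_t$ and the leading term are tame. By (R1), the remainder has $L^2$ norm $O(t^{-1/2-\gamma/2})$.

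The vector $\xi$ is independent of stage $t-h$, and $\mathbb E\xi\xi^\top=\Sigma+O(\rho^h)$. By Lemma 4.3 and (R1),
$$t^{-1}\sum_{p<s\le t-h}\mathbb E\,x_{s-1}x_{s-1}^\top=\Sigma+O(t^{-1/5}).$$
So (2) gives
$$g_t(A)=t^{-1}\operatorname{tr}\big(G_AJ(t^{-\gamma})\big)+O(t^{-1-\gamma/2}).$$
The finitely many early steps contribute $O(1)$ by Theorem 1(i). Sum over $t$ using (3). Lemma 4.3 and (R1) give $\mathbb E|x_T|^2\le C$, so (6) proves the theorem. ∎

### 4.4 No Policy Does Better

Assumption 3 now holds, and we put $k=4/\alpha$. The policies in this subsection may know the noise law.

For $r=t^{-k}$, Assumption 3 gives $\|f-f_r\|_{L^1}\le Ct^{-4}$. Coupling the $t$ noise vectors gives the following fact.

**(S)** For every $A$ and every policy, replacing the noise density $f$ by $f_r$ changes the law of the seed and $(x_0,\dots,x_t)$ by at most $Ct^{-3}$ in total variation.

A *smooth prior* is a $C^1$ probability density $\pi$ with compact support in $\mathcal S$ and $\int|\nabla\pi|^2/\pi<\infty$.

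**Theorem 4.** *For every smooth prior $\pi$ there is a constant $C$ such that, for every $T$ and every policy, including policies that know $\pi$ and $T$,*
$$\int\mathrm{Reg}_T(A)\,\pi(A)\,dA\ge k^{-1}\int\Lambda_A(T^k)\,\pi(A)\,dA-C.$$

*Proof:* We may assume that the left side is finite. Take $\mathcal U=\operatorname{supp}\pi$. Let $\mathbb P$ be the joint law of $A\sim\pi$, the seed and the trajectory. Write $\bar G,\bar g_t,\bar D_t$ for averages over $\pi$, and put
$$\upsilon_t=t^{-1}\operatorname{tr}\big(\bar GJ(t^{-k})\big),\qquad \Upsilon_t=\sum_{2\le s<t}\upsilon_s=O(\log t).$$
We claim that if $t\ge2$ and $\bar D_{t+1}\le\Upsilon_{t+1}$, then
$$\bar g_t\ge\upsilon_t-Ct^{-21/20}-Ct^{-1}\|x_t-x_t^*\|_2,\tag{13}$$
where the norm is taken under $\mathbb P$.

*Step 1: a test vector.* Let $r=t^{-k}$, $J=J(r)$ and $b=t^{1/10}$. Let $\mathbb E_r$ denote expectation when the noise density is $f_r$. Define
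$$\mathcal E=\{|x_s|\le b\text{ and }|u_s|\le b\text{ for all }s\le t\},\qquad \delta^2=\mathbb E_r[\mathbf 1_{\mathcal E}|d_t|_M^2].$$
By (S), $\delta^2\le\bar g_t+Ct^{-2}$. With $h$ and $\xi$ as in (12), put
$$S=\sum_{s=1}^t\psi_r(w_s)x_{s-1}^\top,\qquad Y=t^{-1}\mathbf 1_{\mathcal E}\,K'[JS\Sigma^{-1}]\,\xi .$$
Expanding a square gives
$$\delta^2\ge2\,\mathbb E_r[d_t^\top MY]-\mathbb E_r|Y|_M^2.\tag{14}$$

*Step 2: the cross term.* Fix the seed and $x_0,\dots,x_t$. This fixes the actions and $\mathbf 1_{\mathcal E}$. Regard $w_s=y_s-Ax_{s-1}$, $\xi$ and $d_t$ as functions of $A$. Then $S=\nabla_A\log\prod_sf_r(w_s)$.

Let $E_{ij}$ be the matrix units, and put $\chi_{ij}=MK'[JE_{ij}\Sigma^{-1}]\xi$. The matrices $F^j$ and their derivatives in $A$ decay geometrically. So on $\mathcal E$, the vectors $\xi$ and $\chi_{ij}$ and their derivatives in $A$ are $O(b)$.

Since $\partial_{ij}d_t=-K'[E_{ij}]x_t$, integration by parts in $A$ gives
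$$\begin{aligned}t\,\mathbb E_r[d_t^\top MY]&=-\sum_{i,j}\mathbb E_r\Big[\mathbf 1_{\mathcal E}\big(\partial_{ij}(d_t^\top\chi_{ij})+d_t^\top\chi_{ij}\,\partial_{ij}\log\pi\big)\Big]\\&=\mathbb E_r[\mathbf 1_{\mathcal E}\,\beta(x_t,\xi)]+O(b\delta),\end{aligned}$$
where
$$\beta(x,x')=\sum_{i,j}(K'[E_{ij}]x)^\top MK'[JE_{ij}\Sigma^{-1}]x'.$$
The operator $\Delta\mapsto J\Delta\Sigma^{-1}$ has the self-adjoint square root $\Delta\mapsto J^{1/2}\Delta\Sigma^{-1/2}$. Cyclicity of the trace therefore gives
$$\beta(x,x)=\sum_{i,j}\big|K'[J^{1/2}E_{ij}\Sigma^{-1/2}]x\big|_M^2=\Phi_A(J,\Sigma,xx^\top).$$
So under $\mathbb P$ we have $\mathbb E\beta(\xi,\xi)=\operatorname{tr}(\bar GJ)+O(\rho^h)$.

Next, $|x_s|+|u_s|\le C(|x_s^*|+|x_s-x_s^*|+|d_s|)$. Markov's inequality, (5) and the hypothesis on $\bar D_{t+1}$ give $\mathbb P(\mathcal E^c)\le Ct^{-1/5}\log t$. Also $\|x_t^*-\xi\|_2\le C\rho^h$ and $\|\xi\|_4\le C$. Using (S) and then Cauchy–Schwarz, we obtain
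$$t\,\mathbb E_r[d_t^\top MY]\ge\operatorname{tr}(\bar GJ)-Ct^{-1/20}-C\|x_t-x_t^*\|_2-Cb\delta.\tag{15}$$

*Step 3: the square term.* In $Y$ we may replace each $x_s$ in $S$ by $\check x_s=x_s\mathbf 1\{|x_s|\le b\}$. Under $\mathbb E_r$, the vectors $J\psi_r(w_s)$ are martingale differences with covariance $J$. So the last $h$ terms of $S$ contribute at most $Ct^{-1}b^2\sqrt h=O(t^{-11/20})$ to the $L^2$ norm of $Y$.

For the other terms, drop $\mathbf 1_{\mathcal E}$ and apply (2) conditionally on $A$. We have $\mathbb E_r[\xi\xi^\top\mid A]\preceq\Sigma+Cr^2I$. Moreover,
$$x_sx_s^\top\preceq(1+t^{-1/2})x_s^*x_s^{*\top}+(1+t^{1/2})|x_s-x_s^*|^2I.$$
Together with (S) and (5), this gives
$$t^{-1}\sum_{s<t}\mathbb E_r[\check x_s\check x_s^\top\mid A]\preceq\Sigma+Ct^{-1/2}(1+D_t(A))\,I.$$
Average over $A$ and combine the two parts by Minkowski's inequality. The result is
$$\mathbb E_r|Y|_M^2\le\upsilon_t+Ct^{-21/20}.\tag{16}$$
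If $\delta^2\ge\upsilon_t$, then (13) is immediate. Otherwise $b\delta\le Ct^{-2/5}$, and (13) follows from (14)–(16).

*Step 4: summation.* Let $T'=\lfloor T/2\rfloor\ge2$. Let $t_0\in[2,T']$ be the last time with $\bar D_{t_0}\ge\Upsilon_{t_0}$, which exists because $\Upsilon_2=0$. Then (13) applies whenever $t_0\le t<T'$.

Consider the part of this range in $[2^j,2^{j+1})$. By Cauchy–Schwarz and (5), the sum of $t^{-1}\|x_t-x_t^*\|_2$ over it is at most $C2^{-j/2}\sqrt{j+1}$. These bounds are summable in $j$, so $\bar D_{T'}\ge\Upsilon_{T'}-C$.

Now (7) and (3) prove the theorem for large $T$. For bounded $T$ it holds because losses are nonnegative. ∎

To compare $\Lambda_A$ with $\Lambda$, we need every direction of the noise to matter.

**Lemma 4.5.** *For every compact $\mathcal A\subset\mathcal S$ of positive Lebesgue measure, $\int_{\mathcal A}G_A\,dA$ is positive definite.*

*Proof:* Otherwise there is $v\ne0$ such that, for almost every $A\in\mathcal A$, we have $K'[vy^\top]=0$ for all $y$. The set $\mathcal S$ is connected, because $sK$ stabilizes $sA$ for $0\le s\le1$. By analyticity, $K'[vy^\top]=0$ on all of $\mathcal S$.

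Hence $K(vy^\top)=K(0)=0$ for small $y$. At $A=vy^\top$ with small $y\neq0$, this means $B^\top Pv=0$ and $P=Q+(v^\top Pv)yy^\top$. Thus
$$B^\top Qv+(v^\top Pv)(y^\top v)B^\top y=0.$$
Letting $y\to0$ gives $B^\top Qv=0$. Then $(y^\top v)B^\top y=0$ for all small $y$. This is impossible, since $v\ne0$ and $B\ne0$. ∎

**Theorem 5.** *Suppose $\Lambda(\infty)=\infty$. Then every policy that does not depend on the horizon satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(A)}{\Lambda(T)}>0\qquad\text{for Lebesgue-almost every }A\in\mathcal S.$$

*Proof:* Suppose not. By (7) and Egorov's theorem, $D_T(A)=o(\Lambda(T))$ uniformly on a compact set $\mathcal A\subset\mathcal S$ of positive measure. By (5), $\sum_{s<t}\mathbb E|x_s|^2\le C_1t$ on $\mathcal A$ for all large $t$.

Fix a large $t$. Let $r=t^{-k}$, and let $v$ be a top unit eigenvector of $J=J(r)$, so that $v^\top\mathcal I(r)v=1/\|J\|$. By Lemma 4.5 there is a coordinate vector $e$ with $\int_{\mathcal A}\|K'[ve^\top]\|^2dA\ge c$, where $c>0$ does not depend on $t$. Put
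$$\Delta=\delta\,ve^\top,\qquad \delta^2=\frac{\|J\|}{10^4C_1t}.$$

We first show that, for $A\in\mathcal A$, the laws of the seed and $(x_0,\dots,x_t)$ under $A$ and $A+\Delta$ are within $1/4$ in total variation. Stop the trajectory at the first time $s$ with $\sum_{i\le s}|x_i|^2>100C_1t$, or at time $t$ if that is earlier.

With noise density $f_r$, the stopped data have Fisher information at most $100C_1t\delta^2/\|J\|=1/100$ for $\vartheta$ in the model $A+\vartheta\Delta$. Total variation is at most half the integral over $\vartheta$ of the square root of the information. So the two stopped laws are within $1/20$. Returning to $f$ costs $Ct^{-3}$ by (S). Removing the stopping costs at most the probability of an early stop under $A$, which is at most $1/100$. This proves the bound.

Since $w$ has a density, there is $c_2>0$ such that every slab of width $2c_2$ has probability at most $1/4$. Let $N=K(A+\Delta)-K(A)$. Conditioning on the past shows that $|Nx_t|\ge c_2\|N\|$ with probability at least $3/4$. On this event, $u_t$ is at distance at least $c_2\|N\|/2$ from one of $K(A)x_t$ and $K(A+\Delta)x_t$. With the total variation bound, this gives
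$$g_t(A)+g_t(A+\Delta)\ge c\|N\|^2.$$

Integrate over $\mathcal A\cap(\mathcal A-\Delta)$. The measure of this set tends to that of $\mathcal A$, because $\Delta\to0$. Also $N=\delta K'[ve^\top]+O(\delta^2)$. So for large $t$,
$$\int_{\mathcal A}g_t(A)\,dA\ge c\,t^{-1}\|J(t^{-k})\|.$$
Summing with (3) gives $\int_{\mathcal A}D_T\,dA\ge c\Lambda(T)-C$, a contradiction. ∎

**Corollary 4.6.** *Under Assumptions 1–3 the following hold.*

*(a) **Optimal rate.** For every closed ball $\mathcal U\subset\mathcal S$ of positive radius,*
$$c\Lambda(T)-C\le\inf_{\text{policies}}\ \sup_{A\in\mathcal U}\mathrm{Reg}_T(A)\le\sup_{A\in\mathcal U}\mathrm{Reg}_T^{\text{Cheshire}}(A)\le C\Lambda(T)+C.$$

*(b) **Integral test.** If $\int_0^1\|J(r)\|\,dr/r<\infty$, then Cheshire has bounded regret for every stabilizable $A$. Otherwise every horizon-independent policy has unbounded regret for almost every stabilizable $A$.*

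*(c) **Optimal constant.** Cheshire satisfies $\mathrm{Reg}_T(A)/\log T\to\operatorname{tr}(G_AJ(0))$, and*
$$\lim_{\varepsilon\downarrow0}\ \liminf_{T\to\infty}\ \inf_{\text{policies}}\ \sup_{\|A'-A\|\le\varepsilon}\frac{\mathrm{Reg}_T(A')}{\log T}=\operatorname{tr}(G_AJ(0)).$$

*Proof:* For (a), use Theorem 3, and apply Theorem 4 with a smooth prior supported in $\mathcal U$. Here $\bar G$ is positive definite by Lemma 4.5, and $\Lambda(T^k)\ge\Lambda(T)$. Part (b) combines Theorems 3 and 5.

For (c), note that $a^{-1}\Lambda_A(T^a)/\log T\to\operatorname{tr}(G_AJ(0))$ for every $a>0$, uniformly on compact sets. Apply Theorems 3 and 4, and use the continuity of $G_A$. ∎

**Remark 2.** The additive constants are not explicit, and the search in the rescue can make them very large. Chen and Hazan (2021) show that an exponential start-up cost is unavoidable in the related black-box problem. When $\Lambda$ is unbounded but $o(\log T)$, our bounds match in order but not in leading constant. Singular nonzero covariances, and noise with only finitely many moments, are not covered.

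## 5 Examples

We evaluate the test analytically for three noise laws. In each case the algorithm is the same, and $A$ is any stabilizable matrix.

### 5.1 Example 1: Gaussian Noise

This is the noise model of Zhao and Sun, here with any $W\succ0$. We have $J(r)=W+r^2I$, so Theorem 3 gives
$$\mathrm{Reg}_T(A)=\operatorname{tr}(G_AW)\log T+O(1).$$
Theorem 4 gives the prior average of the same expression as a lower bound. So for every smooth prior, the total expected loss of *Cheshire* exceeds that of the Bayes-optimal policy by at most a constant independent of $T$. For a scalar system the coefficient is $(R+B^2P)(dK/dA)^2W$.

### 5.2 Example 2: Uniform and Truncated Gaussian Noise

Let the noise be centered, with a density that lies between two positive constants on a convex body $\mathcal C$ and vanishes outside it. Slicing $\mathcal C$ along lines parallel to $h$ gives $\mathbb P(w+h\notin\mathcal C)\asymp\min(1,|h|)$.

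For a unit vector $v$, let $q(\vartheta)=\mathbb P(w+rZ+\vartheta v\notin\mathcal C)$. Cauchy–Schwarz gives $|q'|^2\le q\,v^\top\mathcal I(r)v$. Hence, for $\vartheta\geq0$,
$$\sqrt{q(\vartheta)}-\sqrt{q(0)}\le\tfrac\vartheta2\sqrt{v^\top\mathcal I(r)v}.$$
We have $q(0)\le Cr$, and $q(br)\ge cbr$ when $br\le1$. Taking $b$ to be a large constant gives $\|J(r)\|\le Cr$ for small $r$. Therefore
$$\sup_T\mathrm{Reg}_T(A)<\infty .$$
The conclusion of the noiseless theorem thus holds here, although the noise never dies out.

### 5.3 Example 3: Triangular Noise

Let the coordinates of $w$ be independent, each with density $f(z)=(1-|z|)_+$. Assumption 3 holds with $\alpha=1$. The matrix $\mathcal I(r)$ is a multiple of the identity, so it suffices to work in one dimension.

Since $f$ is 1-Lipschitz, $|f_r'|\le1$ and $|f_r-f|\le0.8\,r$. So $f_r\asymp1-|z|$ on $|z|\le1-r$. For small $r$, we also have $|f_r'|\ge1/2$ on $1/2\le|z|\le1-r$. The region $|z|\le1-r$ therefore contributes $\asymp\log(1/r)$ to $\mathcal I(r)$. By (1), the remaining region contributes at most
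$$r^{-2}\,\mathbb E\big[Z^2\mathbf 1\{|w+rZ|>1-r\}\big]\le\mathbb E[Z^2(1+|Z|)^2]=O(1).$$
Hence $\|J(r)\|\asymp1/\log(1/r)$ as $r\to0$, and $\Lambda(T)\asymp\log\log T$. The minimax regret on every closed ball in $\mathcal S$ has order $\log\log T$, and *Cheshire* attains it.
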